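# A square-root law for cost-sensitive selective sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study selective sampling under the multiclass logistic model with $K$ classes in $d$ dimensions, when the cost matrix only distinguishes $r$ groups of classes. We ask whether the label complexity is set by the number of groups or by the number of classes, and find that it is set by their geometric mean. For weights and instances of norm at most one, at a fixed relative margin, $\widetilde O(d\sqrt{rK}+r^2)$ labels suffice. For small fixed margins this is optimal up to logarithms whenever $2\le r\le d$ and $K$ is polynomial in $d$. The same algorithm handles every bounded cost matrix with $\widetilde O(d\sqrt K)$ labels, although the model has $dK$ parameters. It decides where to query by counting pairs of equal labels. This use of the labels is essential: at small fixed margins, query rules that ignore the labels need nearly $dK$ queries, and learners that observe only costs can need an arbitrarily large power of $d$.

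## 1. Introduction

A selective sampler predicts on a stream of instances and pays for the labels that it chooses to see. The theory for binary labels with linear noise was developed by Cesa-Bianchi et al. (2009) and Dekel et al. (2012). Agarwal (2013) extended it to generalized linear models with $K$ classes and an arbitrary cost matrix. His query bound is $d^2K$ times a factor that depends on the costs, the link and the margin. Sekhari et al. (2023) treat general classes of score functions, with a query bound equal to a regression regret times an eluder dimension. Both approaches track the uncertainty in all $K$ scores, and for linear scores both give bounds that are at least linear in $K$. Krishnamurthy et al. (2019) instead let the learner observe costs and regress on them directly.

Suppose now that the classes form $r$ groups and that mistakes within a group are free. The learner then has only $r$ different decisions, but the model still has $dK$ parameters. Agarwal (2013, Section 4.2) found that a few large groups add a further factor of $K$ to his bounds. He suspected that structure in the costs cannot help without matching structure in the weights. This suggests two questions. How much of the dependence on $K$ survives when the costs ignore most distinctions between classes? And are the ignored distinctions of any use to the learner?

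We answer both for the bounded logistic model, which is the first example in that paper, at a fixed margin. The optimal number of labels is $d\sqrt{rK}$ up to logarithms, over a wide range of $d$, $r$ and $K$. To our knowledge, no earlier query bound for this model is both linear in $d$ and sublinear in $K$. The ignored distinctions are indispensable: without them, no single polynomial in $d$ and $K$ bounds the label complexity at all fixed margins. Our upper bound requires a norm bound below $\pi/2$ and a stream that does not react to the labels, and its constants grow quickly as the margin shrinks.

The algorithm never estimates the weights. It tests whether two unlabeled instances have nearly the same label distribution, using collisions among labels collected at other instances. Collision tests, and the birthday argument for their optimality, come from distribution testing (Goldreich & Ron, 2000; Batu et al., 2000), where one can sample the distributions being compared. Our main technical task is to manage without such samples. We also borrow the idea of placing sigmoidal functions in the space of a dot-product kernel (Shalev-Shwartz et al., 2011). Our lower bounds hide one exceptional instance, as in star-number arguments (Hanneke & Yang, 2015). Asking for labels finer than the target was proposed for active learning by Mo et al. (2016), and Hong et al. (2024) analyze its benefit for feature learning. The benefit found here lies in deciding which labels to request.

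Section 2 gives the setup and Section 3 the algorithm. Section 4 states the results and Section 5 discusses their limits. All proofs are in the supplement.

## 2. Setup and assumptions

### 2.1. The logistic model

On round $t=1,\dots,T$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in[K]$, and may query the label $y_t$. We write $N_T$ for the number of queries.

**Assumption 1.** *The stream is fixed in advance and $\|x_t\|_2\le1$. The labels are independent, with*

$$\mathbb P(y_t=j)=p_j(x_t),\qquad p_j(x)=\frac{e^{\langle w_j,x\rangle}}{\sum_{i}e^{\langle w_i,x\rangle}},\qquad \|w_j\|_2\le B,$$

*where $0<B<\pi/2$ is known.*

Example 1 of Agarwal (2013) is the case $B=1$. An i.i.d. stream is covered by conditioning on it. We work with the functions $q_j=Kp_j$, which take values in $[e^{-2B},e^{2B}]$. The letter $c$ denotes a constant that depends only on $B$ and may change between occurrences.

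### 2.2. Cost matrices with groups

Let $C(j,i)$ be the cost of predicting $i$ when the label is $j$.

**Assumption 2.** *The entries of $C$ lie in $[0,1]$. The classes are partitioned into known groups $G_1,\dots,G_r$ of equal size, and $C(j,i)=1$ when $i$ and $j$ lie in different groups.*

With $r=1$ this allows every matrix with entries in $[0,1]$. The *block matrix* has $r\ge2$ and zero cost within groups. For $r=K$ it is the 0/1 loss.

### 2.3. Regret and margin

Define the scores and the excess cost on round $t$ by

$$S_t(i)=\sum_j(1-C(j,i))\,p_j(x_t),\qquad \mathrm{gap}_t=\max_iS_t(i)-S_t(\hat y_t).$$

The regret, and its part above a tolerance $\Delta$, are

$$R_T=\sum_t\mathrm{gap}_t,\qquad R_T(\Delta)=\sum_t\mathrm{gap}_t\,\mathbb 1\{\mathrm{gap}_t\ge\Delta\}.$$

Thus $R_T\le\Delta T_\Delta+R_T(\Delta)$, where $T_\Delta$ counts the rounds on which some prediction has excess cost in $(0,\Delta)$. An instance has *margin* $\Delta$ if $T_\Delta=0$. Every score is at most $e^{2B}/r$, so the natural scale is $\Delta=\epsilon/r$. We call $\epsilon$ the relative margin or tolerance.

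## 3. Selective sampling with label collisions

We first describe two estimators and then combine them into a query rule.

### 3.1. Ridge estimates

Let $\mathcal H$, with norm $\|\cdot\|$, be the reproducing kernel Hilbert space on the unit ball with kernel

$$\kappa(x,x')=\sum_{m\ge0}\frac{\langle x,x'\rangle^m}{(m+1)^2}.$$

Put $\phi_t=\kappa(x_t,\cdot)$, so that $\|\phi_t\|^2\le2$. For a set $F$ of rounds and $\lambda\ge2$, let $V=\lambda I+\sum_{s\in F}\phi_s\phi_s^\top$ and

$$P_{F,\lambda}f=V^{-1}\sum_{s\in F}f(x_s)\phi_s,\qquad \hat q_j^{F,\lambda}=KV^{-1}\sum_{s\in F}\mathbb 1\{y_s=j\}\phi_s. \tag{1}$$

For fixed $F$, the mean of $\hat q_j^{F,\lambda}$ is $P_{F,\lambda}q_j$.

The algorithm keeps an exploration set $D$ of queried rounds. On round $t$ it forms the linear functional

$$\alpha_t(f)=(P_{D,\lambda_0}f)(x_t)=\sum_{s\in D}\alpha_{t,s}f(x_s),\qquad \alpha_{t,s}=\langle\phi_s,V^{-1}\phi_t\rangle.$$

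Round $t$ is *covered* if $\|\sum_s\alpha_{t,s}x_s-x_t\|_2\le\gamma$. On a covered round, $\alpha_t(q_j)$ may still be far from $q_j(x_t)$. However, $\alpha_t(\log q_j)$ is close to $\log q_j(x_t)$ up to a shift common to all classes.

### 3.2. The collision test

Let $\pi_g$ be the equal mixture of the uniform distributions on $G_g$ and on $[K]$. For a functional $a(f)=\sum_{s\in D}a_sf(x_s)$, define the discrepancy

$$\Psi_g(a)=\sum_{m=1}^M\mathbb E\big[a(q_{j_1}\cdots q_{j_m})^2\big],\qquad j_1,j_2,\ldots\ \text{i.i.d. from }\pi_g. \tag{2}$$

To estimate it, we split $D$ at random into $L=2MJ$ folds, arranged in $J$ batches. From a batch $F_1,F_1',\dots,F_M,F_M'$ we compute

$$\hat\Gamma_l(x,x')=\sum_j\pi_g(j)\,\hat q_j^{F_l,\lambda_1}(x)\,\hat q_j^{F_l',\lambda_1}(x')$$

and the statistic

$$\sum_{m=1}^M\ \sum_{s,s'\in D}a_sa_{s'}\prod_{l=1}^m\hat\Gamma_l(x_s,x_{s'}). \tag{3}$$

The estimate $\hat\Psi_g(a)$ is the median of (3) over the batches. By (1), each $\hat\Gamma_l$ is a weighted count of the pairs of equal labels across two folds.

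### 3.3. Algorithm

For each group, the algorithm maintains a clustering of the covered rounds. A cluster is *full* once it holds $\lambda_2$ labels. To *predict from $F$* means to maximize $\sum_j(1-C(j,i))\,\hat q_j^{F,\lambda_2}(x_t)$ over $i$.

**Algorithm 1.** Start with $D=E=\emptyset$ and no clusters. On round $t$:

1. If $t$ is not covered, predict from $D$ and query $y_t$. Add $t$ to $D$ and to a uniformly random fold, and end the round.
2. For each $g$, assign $t$ to the first cluster of group $g$ whose center $u$ satisfies $\hat\Psi_g(\alpha_t-\alpha_u)\le2\tau$. If there is none, assign $t$ to a new cluster with center $t$.
3. If any of these $r$ clusters is not full, predict from $E$ and query $y_t$. Add $t$ to $E$ and give the label to those of the $r$ clusters that are not full.
4. Otherwise make no query. For $i\in G_g$, estimate $S_t(i)$ by the average of $1-C(y,i)$ over the labels in the cluster chosen for $g$. Predict a maximizer.

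Given $\epsilon,\delta\in(0,1)$, put $\ell=\log(eKT/\delta)$. The parameters are

$$\gamma=\epsilon/c_1,\qquad M=\lceil c_2\log(2/\epsilon)\rceil,\qquad \tau=e^{-c_3M^2},\qquad J=\lceil c_4\ell\rceil,$$

$$\lambda_1=c_5^M\tau^{-2}\sqrt{rK}\,\ell,\qquad \lambda_0=c_6^M\tau^{-2}L\lambda_1,\qquad \lambda_2=\lceil c_7\,r\ell/\epsilon^2\rceil.$$

The constants $c_1,\dots,c_7$ depend only on $B$ and are chosen sufficiently large, in this order. All computations reduce to linear algebra on kernel matrices.

## 4. Main results and their consequences

### 4.1. Regret and label complexity

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 has $\mathrm{gap}_t<\epsilon/r$ on every unqueried round and satisfies*

$$R_T(\epsilon/r)\le\frac{c\,r\ell}{\epsilon^3},\qquad N_T\le A_\epsilon\,d\sqrt{rK}\,\ell^2+e^{A_\epsilon}r^2\ell,$$

*where $A_\epsilon=\exp(c\log^2(2/\epsilon))$.*

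The leading term is necessary even for i.i.d. instances with a hard margin.

**Theorem 2 (Lower bound).** *Fix an integer $k\ge1$ and let $\epsilon_k=\frac18\big(\frac{B}{2k+2}\big)^k$. Take the block matrix with $r\ge2$ and $K/r\ge2^{k-1}$, and let $d\ge k+1$. There are an i.i.d. stream and a finite family of weight matrices, each satisfying Assumption 1 with margin $\epsilon_k/r$, with the following property. If an algorithm satisfies*

$$\mathbb E R_T\le\frac{\epsilon_kT}{8rd^k} \tag{4}$$

*on every member of the family, then on some member*

$$\mathbb EN_T=\Omega_k\big(\min\{d\sqrt{rK},\ rd^k\}\big).$$

Any sublinear regret guarantee implies (4) for large $T$. Together, the two theorems determine the label complexity.

**Corollary 1.** *Fix $\nu\ge1$ and a sufficiently small $\epsilon>0$, depending on $\nu$ and $B$. Take the block matrix with $K\le d^\nu$, $r\ge2$ and $r^3\le d^2K$. Consider the algorithms with expected regret at most $\sqrt T$ on all instances of margin $\epsilon/r$, and let $N^*$ be their least worst-case expected number of queries on those instances. For all $T$ above a fixed polynomial in $d$,*

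$$\Omega\big(d\sqrt{rK}\big)\le N^*\le O\big(d\sqrt{rK}\log^2T\big),$$

*with constants that depend only on $\nu$, $\epsilon$ and $B$.*

The condition $r^3\le d^2K$ holds whenever $r\le d$. When $K$ is much larger than $rd^2\log^4T$, an optimal learner never sees a single example of most classes.

### 4.2. Two restrictions that forfeit the saving

A learner has *cost feedback* if a query reveals only the row $C(y_t,\cdot)$. For the block matrix, this reveals just the group of the label. A learner is *label-oblivious* if its query decisions depend only on the instances and its own coins, although its predictions may use the labels. The BBQ and BBQ$_\epsilon$ rules (Cesa-Bianchi et al., 2009; Agarwal, 2013) are label-oblivious.

**Theorem 3.** *In the setting of Theorem 2, consider a learner that satisfies (4) on the whole family.*

*(a) If it has cost feedback, then $\mathbb EN_T=\Omega_k(rd^k)$ on some member.*

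*(b) If it is label-oblivious, then $\mathbb EN_T=\Omega_k\big(\min\{dK^{1-1/k}r^{1/k},\ rd^k\}\big)$.*

For example, take $r=2$, $K=d^2$ and any fixed $k\ge3$. Algorithm 1 uses $\widetilde O(d^2)$ labels. A label-oblivious learner needs $\Omega(d^{3-2/k})$, and a learner with cost feedback needs $\Omega(d^k)$.

The separation in part (a) is specific to active learning. The estimates with which Algorithm 1 predicts depend on the labels only through their costs. The argument of Appendix A.4 therefore gives the same regret bound to a learner with cost feedback that queries every round.

### 4.3. Conclusions for specific cost matrices

The table compares query bounds at a small fixed $\epsilon$, omitting logarithms. The third column evaluates Theorem 1 of Agarwal (2013) with the condition number of the link set to one, its most favorable value.

| Cost matrix | Tolerance | Agarwal (2013) | This paper |
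|---|---|---|---|
| Any matrix with entries in $[0,1]$ | $\epsilon$ | $d^2K^2$ | $d\sqrt K$ |
| Block matrix, $2\le r\le d$ | $\epsilon/r$ | $rd^2K^2$ | $d\sqrt{rK}$ |
| Distance in a complete binary tree | $\epsilon$ | $d^2K^2$ | $d\sqrt K$ |

Each entry in the last column is optimal when $K$ is large and polynomial in $d$. The first row is Theorem 1 with $r=1$, and the two-block matrix shows that it is tight in the worst case. In this row the query rule does not depend on $C$ at all. The second row is Corollary 1, and the third is proved in Appendix B.4.

## 5. Discussion

At a fixed relative margin, grouping the classes reduces the label complexity from $dK$ to $d\sqrt{rK}$, with no alignment between the weights and the groups. A dependence on $K$ does survive, as Agarwal (2013) expected, but for a few large groups it is only $\sqrt K$.

The upper bound has several limits. The condition $B<\pi/2$ keeps the partition function away from zero on the complex unit ball, and the function $\cosh(B\zeta)$ shows that this step fails for larger $B$. We do not know whether the theorem itself fails there. The analysis also needs a stream that does not react to the labels. The coefficient of the leading term is quasi-polynomial in $1/\epsilon$ and that of the additive term is exponentially larger, so earlier bounds remain preferable for small margins. Finally, our bounds need not match when $r^3>d^2K$.

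---

# Supplementary material

## A. Proof of the upper bound

Proposition 1 shows that two covered rounds with small discrepancy have close scores. Proposition 2 shows that collisions estimate the discrepancy accurately, and this is where $\sqrt{rK}$ enters. We then bound the number of clusters and add up the queries and the regret.

We regard all $T$ labels as drawn in advance. The set $D$ and the functionals $\alpha_t$ depend only on the stream, so they are deterministic. We identify a functional $a(f)=\sum_sa_sf(x_s)$ with the vector $\sum_sa_s\phi_s\in\mathcal H$.

### A.1. Four lemmas

The following lemmas are proved in Appendix C.

**Lemma 1 (Products).** *We have $\|f_1\cdots f_m\|\le3^m\prod_l\|f_l\|$. For a functional $a$, the tensor $a^{(m)}=\sum_sa_s\phi_s^{\otimes m}$ has norm at most $3^m\|a\|$. Each coordinate function on the unit ball has norm at most $2$.*

**Lemma 2 (Logarithms).** *We have $\|q_j\|\le c$ for all $j$. For each $M\ge1$ there is a real polynomial $Q(\zeta)=\sum_{m=0}^Mb_m\zeta^m$ such that*

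$$\sum_m|b_m|\le c^M,\qquad \|\log q_j-Q(q_j)\|\le ce^{-M/c}\quad\text{for all }j.$$

**Lemma 3 (Ridge regression).** *In the notation of (1), $P_{F,\lambda}=I-\lambda V^{-1}$ is a contraction on $\mathcal H$. For every $f\in\mathcal H$,*

$$\sum_{s\in F}\langle f,V^{-1}\phi_s\rangle^2\le\frac{\|f\|^2}{\lambda},\qquad \sum_{t\in F}\big(f-P_{F\cap[1,t),\lambda}f\big)(x_t)^2\le2\lambda\|f\|^2.$$

**Lemma 4 (Decoupling).** *Let $f$ be a random vector with finitely many values in the unit ball of $\mathcal H$, and let $f_1,\dots,f_m$ be independent copies. For every $A\in\mathcal H^{\otimes m}$,*

$$\mathbb E\langle A,f^{\otimes m}\rangle^2\le\|A\|^{2-2/m}\big(\mathbb E\langle A,f_1\otimes\cdots\otimes f_m\rangle^2\big)^{1/m}.$$

The right side of Lemma 4 depends only on the second moments of $f$. This is why pairs of equal labels suffice.

By Lemma 3, every difference $a=\alpha_t-\alpha_u$ satisfies

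$$\|a\|^2\le8,\qquad \sum_sa_s^2\le8/\lambda_0. \tag{5}$$

### A.2. Small discrepancy implies close scores

**Proposition 1.** *If $t$ and $u$ are covered and $\Psi_g(\alpha_t-\alpha_u)\le3\tau$, then $|S_t(i)-S_u(i)|\le\epsilon/(8r)$ for all $i\in G_g$.*

*Proof.* Let $a=\alpha_t-\alpha_u$ and $v=\sum_sa_sx_s$. Both rounds are covered, so $\|v-(x_t-x_u)\|_2\le2\gamma$. With $Z(x)=\frac1K\sum_je^{\langle w_j,x\rangle}$ we have $\log q_j=\langle w_j,\cdot\rangle-\log Z$. Applying $a$ gives

$$\langle w_j,v\rangle-\mu=a\big(\log q_j-Q(q_j)\big)+\sum_{m=1}^Mb_m\,a(q_j^m),$$

where $\mu=a(\log Z)+b_0a(1)$ does not depend on $j$.

Now $a(q_j^m)=\langle a^{(m)},q_j^{\otimes m}\rangle$. Apply Lemma 4 to $q_j/c$ with $j\sim\pi_g$, and use Lemma 1 and (5). This gives

$$\mathbb E_{j\sim\pi_g}\,a(q_j^m)^2\le c^m(3\tau)^{1/m}.$$

Put $z_j=\langle w_j,x_t-x_u\rangle-\mu$. Lemma 2 and the triangle inequality yield

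$$\|z\|_{L^2(\pi_g)}\le c\gamma+ce^{-M/c}+c^M\tau^{1/(2M)}. \tag{6}$$

Along the segment $x_u+\theta(x_t-x_u)$, the derivative of $q_j$ in $\theta$ is $q_j\,(z_j-\sum_ip_iz_i)$. Hence

$$|q_j(x_t)-q_j(x_u)|\le c\Big(|z_j|+\frac1K\sum_i|z_i|\Big).$$

For $i\in G_g$, Assumption 2 and the definition of $\pi_g$ now give

$$r|S_t(i)-S_u(i)|\le\frac rK\sum_{j\in G_g}|q_j(x_t)-q_j(x_u)|\le c\,\|z\|_{L^2(\pi_g)}.$$

By (6), this is at most $\epsilon/8$ when $c_1,c_2,c_3$ are large enough. ∎

### A.3. Accuracy of the collision test

**Proposition 2.** *With probability at least $1-\delta/2$, for all groups $g$ and all covered rounds $u<t$, the estimate formed on round $t$ satisfies $|\hat\Psi_g(a)-\Psi_g(a)|\le\tau$ for $a=\alpha_t-\alpha_u$.*

*Proof.* We first control the folds, and then the bias and variance of (3).

*The folds.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $p\times p$ matrices have norms at most $b$ and expectations summing to $I$, then their sum dominates $I/2$ except with probability $pe^{-1/(8b)}$.

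Fix a round and a fold $F$, and work in the span of $\{\phi_s\}_{s\in D}$. Let $U=\lambda_1I+\frac1L\sum_{s\in D}\phi_s\phi_s^\top$. Apply the bound to the matrices $\mathbb 1\{s\in F\}U^{-1/2}\phi_s\phi_s^\top U^{-1/2}$, together with $\lambda_1U^{-1}$ split into $\lceil\lambda_1\rceil$ equal parts. All have norm at most $2/\lambda_1$. Except with probability $LT^2e^{-\lambda_1/16}\le\delta/4$, every fold on every round therefore satisfies

$$\sum_{s\in D}\phi_s\phi_s^\top\preceq2LV,\qquad V=\lambda_1I+\sum_{s\in F}\phi_s\phi_s^\top.$$

Condition on such folds. Since $f-P_{F,\lambda_1}f=\lambda_1V^{-1}f$, we obtain

$$\sum_{s\in D}(f-P_{F,\lambda_1}f)(x_s)^2\le2L\lambda_1^2\langle f,V^{-1}f\rangle\le2L\lambda_1\|f\|^2. \tag{7}$$

*Bias.* Fix $g,u,t$ and a batch. Write $P_l,P_l'$ for the operators (1) of its folds. Labels in different folds are independent, so the $m$th term of (3) has mean

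$$\mathbb E_{j_1,\dots,j_m\sim\pi_g}\Big[a\Big(\prod_{l\le m}P_lq_{j_l}\Big)\,a\Big(\prod_{l\le m}P_l'q_{j_l}\Big)\Big].$$

Both factors, and also $a(\prod_lq_{j_l})$, are bounded by $c^m$, by Lemmas 1–3 and (5). The functions $P_lq_j$ and $q_j$ are pointwise bounded by $c$. Replacing one of them at a time, and using Cauchy–Schwarz with (5) and (7), gives

$$\Big|a\Big(\prod_lP_lq_{j_l}\Big)-a\Big(\prod_lq_{j_l}\Big)\Big|\le c^m\sqrt{L\lambda_1/\lambda_0}.$$

The same holds for $P_l'$. So the bias of (3) is at most $c^M\sqrt{L\lambda_1/\lambda_0}\le\tau/2$.

*Variance.* Let $\hat q_j=\bar q_j+e_j$ be the estimate from a fold $F$, where $\bar q_j$ is its mean. For any $h_1,\dots,h_K\in\mathcal H$, independence of the labels and Lemma 3 give

$$\mathbb E\Big(\sum_j\langle h_j,e_j\rangle\Big)^2\le K^2\sum_{s\in F}\sum_jp_j(x_s)\langle h_j,V^{-1}\phi_s\rangle^2\le\frac{cK}{\lambda_1}\sum_j\|h_j\|^2. \tag{8}$$

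In particular, the second moment operator of each $\hat q_j$ has norm at most $c+cK/\lambda_1$.

Let primes denote the paired fold, so that $\hat\Gamma=\sum_j\pi_g(j)\,\hat q_j\otimes\hat q_j'$. Take a unit tensor $H\in\mathcal H\otimes\mathcal H$, viewed as an operator of Hilbert–Schmidt norm one. Then

$$\langle H,\hat\Gamma-\mathbb E\hat\Gamma\rangle=\sum_j\pi_g(j)\langle e_j,H\hat q_j'\rangle+\sum_j\pi_g(j)\langle H^\top\bar q_j,e_j'\rangle.$$

The two sums are uncorrelated. Apply (8) to each, conditioning on the primed fold for the first. We have $\mathbb E\|H\hat q_j'\|^2\le c+cK/\lambda_1$ and $\sum_j\pi_g(j)^2\le r/K$. Hence the covariance operator of $\hat\Gamma$ has norm at most

$$\sigma^2=c\Big(\frac r{\lambda_1}+\frac{rK}{\lambda_1^2}\Big)\le\frac{c\sqrt{rK}}{\lambda_1}\le1.$$

Let $\Gamma_l$ and $\Sigma_l$ be the mean and covariance of $\hat\Gamma_l$, and note that $\|\Gamma_l\|\le c$. By independence, $\hat\Gamma_1\otimes\cdots\otimes\hat\Gamma_m$ has covariance

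$$\bigotimes_l(\Gamma_l\Gamma_l^\top+\Sigma_l)-\bigotimes_l\Gamma_l\Gamma_l^\top.$$

Expanding the product bounds its norm by $c^m\sigma^2$. Up to reordering tensor factors, the $m$th term of (3) is the inner product of $\hat\Gamma_1\otimes\cdots\otimes\hat\Gamma_m$ with $a^{(m)}\otimes a^{(m)}$. By Lemma 1, the standard deviation of (3) is therefore at most $c^M\sigma\le\tau/4$.

By Chebyshev's inequality, each batch is within $\tau$ of $\Psi_g(a)$ with probability at least $3/4$. The batches are independent given the folds, so the median fails with probability at most $e^{-J/8}$. A union bound over at most $rT^2$ triples $(g,u,t)$ finishes the proof. ∎

### A.4. Proof of Theorem 1

We work on the event of Proposition 2.

*Queries in step 1.* Apply the second inequality of Lemma 3 to the $d$ coordinate functions. No round in $D$ is covered, so $|D|\gamma^2\le8d\lambda_0$. With our parameters,

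$$|D|\le e^{cM^2}d\sqrt{rK}\,\ell^2.$$

*Queries in step 3.* Fix $g$. By (2) and Lemmas 1 and 2, $\Psi_g(a)=\langle a,\Theta a\rangle$ for a positive operator $\Theta$ of trace at most $c^M$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\tau/16$. The rank of $\Pi$ is at most $16c^M/\tau$.

For two centers $u<t$, the test on round $t$ returned a value above $2\tau$. So $a=\alpha_t-\alpha_u$ satisfies, by (5),

$$\tau<\Psi_g(a)\le c^M\|\Pi a\|^2+\tau/2.$$

The projected centers lie in a ball of radius $\sqrt2$ and are $\sqrt{\tau/(2c^M)}$-separated. Comparing volumes bounds their number by $\exp(e^{cM^2})$. Each query in step 3 adds a label to a cluster that is not full. Hence $|E|\le r\lambda_2\exp(e^{cM^2})$, which proves the bound on $N_T$.

*Noise in the predictions.* Every score estimate has the form $\sum_s\beta_s(1-C(y_s,i))$, after dividing by $K$ in steps 1 and 3. The weights satisfy $|\beta_s|\le2/\lambda_2$ and $\sum_s\beta_s^2\le2/\lambda_2$.

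In step 1 the weights are deterministic. In steps 3 and 4 they are determined by the folds and the labels on $D$, while the labels being averaged lie outside $D$. In either case, given the weights, the variables $1-C(y_s,i)$ are independent, lie in $[0,1]$, and have means $S_s(i)\le c/r$. By Bernstein's inequality, with probability at least $1-\delta/2$ all $KT$ estimates are within $\epsilon/(8r)$ of $\sum_s\beta_sS_s(i)$.

*Unqueried rounds.* By Propositions 1 and 2, each member of a cluster of group $g$ has scores on $G_g$ within $\epsilon/(8r)$ of those of the center. Every estimate in step 4 thus has error at most $3\epsilon/(8r)$, and $\mathrm{gap}_t\le3\epsilon/(4r)$.

*Queried rounds.* For $t\in F$, where $F$ is $D$ or $E$, define $\chi_t\ge0$ by

$$\chi_t^2=\frac rK\sum_{j=1}^K\big(q_j-P_{F\cap[1,t),\lambda_2}q_j\big)(x_t)^2.$$

Lemmas 2 and 3 give $\sum_{t\in F}\chi_t^2\le cr\lambda_2$. By Cauchy–Schwarz, every score estimate has bias at most $\chi_t/r$. Thus $\mathrm{gap}_t\le(\epsilon/4+2\chi_t)/r$. If $\mathrm{gap}_t\ge\epsilon/r$, then $\chi_t\ge3\epsilon/8$, and so $\mathrm{gap}_t\le8\chi_t^2/(\epsilon r)$. Summing gives $R_T(\epsilon/r)\le c\lambda_2/\epsilon$. ∎

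## B. Proofs of the lower bounds and consequences

We build weights that change the group probabilities at exactly one point of a grid. At other points they only move probability within small teams of classes, and this cannot be noticed until a team is seen twice.

### B.1. The construction

Let $n=\lfloor(d-1)/k\rfloor\ge d/(2k)$. Take orthonormal vectors $e_0$ and $e_{l,m}$, for $l\in[k]$ and $m\in[n]$. The stream is i.i.d. uniform over the unit vectors

$$x(s)=\frac1{\sqrt{k+1}}\Big(e_0+\sum_{l=1}^ke_{l,s_l}\Big),\qquad s\in[n]^k.$$

Put $\eta=B/(2k+2)<0.4$ and $\beta=\eta^k/4$. Let $u_j$ equal $1+\beta$ on $G_1$, $1$ on $G_2$, and $1-\beta$ elsewhere. The *null model* has $w_j=\sqrt{k+1}\,(\log u_j)e_0$. Its labels are i.i.d., and each class has probability at most $2/K$.

Choose as many disjoint *teams* of $2^{k-1}$ classes in $G_1$ as possible. They contain at least half of $G_1$. Fix a point $z\in[n]^k$ and a sign $\theta$. Independently for each team, assign to its classes, by a uniformly random bijection, the $2^{k-1}$ vectors $\xi_j\in\{\pm1\}^k$ with $\prod_l\xi_{j,l}=\theta$. For a class in a team, set

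$$w_j=\sqrt{k+1}\Big((\log u_j)e_0+\sum_{l=1}^k\log(1+\eta\xi_{j,l})\,e_{l,z_l}\Big).$$

Other classes keep their null weights. Each logarithm is at most $2\eta$ in absolute value, so $\|w_j\|_2\le B$. The family consists of the null model and all these matrices. We write $\mathbb P_0$ for the null law, and $\mathbb P_z^\theta$ for the law averaged over the bijections.

We have $e^{\langle w_j,x(s)\rangle}=u_jh_j(s)$, where $h_j=1$ outside the teams and

$$h_j(s)=\prod_{l:\,s_l=z_l}(1+\eta\xi_{j,l})$$

within them. Any $k-1$ coordinates of a uniform sign vector with prescribed product are independent and uniform. So the average of $h_j(s)$ over a team, which is also the expectation of a single $h_j(s)$, equals

$$1+\theta\eta^k\,\mathbb 1\{s=z\}. \tag{9}$$

Consequently the normalizer $\sum_ju_jh_j(s)$ does not depend on the bijections. It has its null value for $s\ne z$. At $z$ it is smaller if $\theta=-1$ and larger if $\theta=+1$.

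The most probable group is $G_1$, except at $z$ when $\theta=-1$. There the average of $u_jh_j$ over $G_1$ is at most $(1+\beta)(1-2\beta)\le1-\beta$, so $G_2$ is the most probable. All group averages are at most $2$. Hence the margin is always at least $\beta/(2r)=\epsilon_k/r$.

### B.2. A change of measure

Choose a round uniformly at random. Let $\mathcal E_z$ be the event that the learner would predict in $G_1$ if $x(z)$ arrived on that round. The instance on that round is independent of the past, and equals $x(z)$ with probability $n^{-k}\ge d^{-k}$. So (4) implies

$$\mathbb P_0(\mathcal E_z)\ge\tfrac78,\qquad \mathbb P_z^+(\mathcal E_z)\ge\tfrac78,\qquad \mathbb P_z^-(\mathcal E_z)\le\tfrac18.$$

A *transcript* is the list of queried points and answers. Once the stream, the chosen round and the learner's coins are fixed, the transcript before that round determines $\mathcal E_z$.

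In each proof below we choose a reference law $\mathbb Q_z$, either $\mathbb P_0$ or $\mathbb P_z^+$, and say when a transcript *exposes* $z$. We check that every transcript that does not expose $z$ is at least as likely under $\mathbb P_z^-$ as under $\mathbb Q_z$. It follows that $z$ is exposed with $\mathbb Q_z$-probability at least $\frac78-\frac18=\frac34$.

Let $N=\lfloor8\,\mathbb E_{\mathbb Q_z}N_T\rfloor$, which will not depend on $z$. By Markov's inequality,

$$\mathbb Q_z(\text{the first }N\text{ queries expose }z)\ge\tfrac58. \tag{10}$$

It remains to bound this probability from above, on average over a uniform $z$.

### B.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Take $\mathbb Q_z=\mathbb P_0$. A query at $s$ *touches* $z$ if $s_l=z_l$ for some $l$. A transcript exposes $z$ if either

1. a query at $z$ returns a label in $G_1$, or
2. two queries touching $z$ return labels in the same team.

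Suppose neither occurs. Then each team contributes at most one nonconstant factor $h_j(s)$ to the likelihood, and that factor has $s\ne z$. By (9) and the independence of the teams, the product of these factors has expectation one. The normalizers under $\mathbb P_z^-$ are at most their null values. This gives the required comparison of likelihoods.

Under $\mathbb P_0$, and on average over $z$, the first event has probability at most $2N/(rn^k)$. The mean number of touching queries is at most $kN/n$, so their number exceeds $m=8kN/n$ with probability at most $1/8$.

The answers to successive touching queries are i.i.d. under $\mathbb P_0$, however the queries are chosen. A team has probability at most $2^k/K$, and all teams together have probability at most $2/r$. So two of the first $\lfloor m\rfloor$ answers share a team with probability at most $2^km^2/(rK)$. Now (10) gives

$$\frac12\le\frac{2N}{rn^k}+\frac{2^{k+6}k^2N^2}{n^2rK}.$$

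One of the two terms is at least $1/4$, which proves the theorem. ∎

**Proof of Theorem 3(a).** Take $\mathbb Q_z=\mathbb P_0$, and say that $z$ is exposed if a query at $z$ returns the group $G_1$. By (9), the group probabilities under $\mathbb P_z^-$ are the null ones away from $z$. At $z$, every group other than $G_1$ becomes more likely. Hence (10) applies and gives $2N/(rn^k)\ge5/8$. ∎

**Proof of Theorem 3(b).** Take $\mathbb Q_z=\mathbb P_z^+$. The list of queried points has the same law under all models. Say that $z$ is exposed if there is a team such that, for every $l\in[k]$, some query with $s_l=z_l$ returns a label in that team.

If $z$ is not exposed, each team has a coordinate $l$ whose signs do not appear in the product of the factors $h_j(s)$. Flipping that coordinate for all classes in the team changes $\theta$ and leaves the product unchanged. So the expected product is the same for both signs. The normalizers are no larger for $\theta=-1$, and (10) applies.

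Fix the queried points. An exposure is witnessed by a team and a map from $[k]$ to the first $N$ queries. At most $k^kN^m$ such maps have an image of size $m$. Each map determines $z$, so it matches a uniform $z$ with probability $n^{-k}$. Given $z$ and the weights, its $m$ labels all lie in the team with probability at most $(2^{k+1}/K)^m$. Therefore

$$\frac58\le\frac{K}{r}\cdot\frac{k^k}{n^k}\sum_{m=1}^k\Big(\frac{2^{k+1}N}{K}\Big)^m.$$

The largest summand has $m=1$ or $m=k$. These two cases give the two terms of the minimum. ∎

### B.4. Proofs of the consequences

**Proof of Corollary 1.** For the upper bound, use Theorem 1 with $\delta=1/T$. The margin gives $R_T=R_T(\epsilon/r)$, so the expected regret is at most $cr\ell/\epsilon^3+1$. This is at most $\sqrt T$ once $T$ exceeds a polynomial in $d$. The hypothesis on $r$ says that $r^2\le d\sqrt{rK}$.

For the lower bound, let $k=\lceil\nu/2\rceil+1$ and $\epsilon\le\epsilon_k$. Then $rd^k\ge d\sqrt{rK}$, and regret $\sqrt T$ implies (4) once $T\ge(8rd^k/\epsilon_k)^2$. If $d\ge k+1$ and $K/r\ge2^{k-1}$, Theorem 2 gives the claim. Otherwise $K/r$ is bounded in terms of $\nu$. Theorem 2 with $1$ in place of $k$ then gives $\Omega(rd)=\Omega(d\sqrt{rK})$. ∎

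**Tree costs.** Let $K=2^h$. Half the tree distance is $h-\operatorname{dep}(j,i)$, where $\operatorname{dep}$ is the depth of the lowest common ancestor. We take this as the cost and measure performance by $R_T(\epsilon)$.

For the upper bound, let $m$ be the least positive integer with $e^{2B}2^{-m}\le\epsilon/2$. Apply Theorem 1 with $r=1$ and tolerance $\epsilon/(2m)$ to the matrix $C'=1-\min\{\operatorname{dep},m\}/m$. Since $p_j\le e^{2B}/K$, we have $\mathbb E(\operatorname{dep}(y_t,i)-m)_+\le\epsilon/2$. So the excess costs for the two matrices satisfy $\mathrm{gap}_t\le m\,\mathrm{gap}_t'+\epsilon/2$. It follows that $R_T(\epsilon)\le2mR_T'(\epsilon/(2m))$, with $\widetilde O(d\sqrt K)$ queries.

For the lower bound, use the construction with $r=2$ and $k=\lceil\nu/2\rceil+1$, where $K\le d^\nu$. Take the two halves of the tree as groups and subtrees as teams. By (9), all subtrees with $2^{k-1}$ leaves in the same half have equal probability. The cost of predicting $i$ is constant on each such subtree except the one containing $i$. If the half containing $i$ has probability $p$, the expected cost of $i$ is therefore

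$$h-2p(1-1/K)+O(k2^k/K).$$

For $K$ large in terms of $k$ and $B$, every prediction in the less probable half thus has excess cost at least $\epsilon_k/2$. Appendices B.2 and B.3 now apply with $R_T(\epsilon_k/2)$ in place of $R_T$, and give $\Omega(d\sqrt K)$ queries. ∎

## C. Auxiliary results

We write $\kappa_1\preceq\kappa_2$ when the kernel $\kappa_2-\kappa_1$ is positive semidefinite. We use two facts from Aronszajn (1950). If $\kappa_1\preceq b^2\kappa_2$, the space of $\kappa_1$ embeds in that of $\kappa_2$ with norm at most $b$. A product of functions lies in the space of the product of their kernels, with norm at most the product of their norms.

**Proof of Lemma 1.** For $i+j=m$ we have $\frac1{(i+1)(j+1)}=\frac1{m+2}\big(\frac1{i+1}+\frac1{j+1}\big)$. Hence

$$\sum_{i+j=m}\frac1{(i+1)^2(j+1)^2}\le\frac{4\cdot\pi^2/6}{(m+2)^2}\le\frac7{(m+1)^2}.$$

So $\kappa^2\preceq7\kappa$, and by induction $\kappa^m\preceq7^{m-1}\kappa$. This gives the first claim. It also gives the second, since $\|a^{(m)}\|^2=\sum_{s,s'}a_sa_{s'}\kappa(x_s,x_{s'})^m$. The third follows from $\langle x,x'\rangle\preceq4\kappa$. ∎

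**Proof of Lemma 2.** Fix $\rho>1$ with $\rho B<\pi/2$, and let $\kappa_\rho(x,x')=(1-\langle x,x'\rangle/\rho^2)^{-1}$. Let $\|f\|_*$ be the operator norm of multiplication by $f$ on the complex Hilbert space of $\kappa_\rho$. The constant function $1$ has norm one in that space, and $\kappa_\rho\preceq c\kappa$. So $\|f\|\le c\|f\|_*$ for real $f$.

We need two standard facts (see Agler & McCarthy, 2002).

- We have $\|f\|_*\le b$ if and only if the kernel $(b^2-f(x)\overline{f(x')})\,\kappa_\rho(x,x')$ is positive semidefinite.
- By von Neumann's inequality, $\|\varphi(A)\|\le\max_{|\zeta|\le1}|\varphi(\zeta)|$ for every Hilbert space contraction $A$ and every entire function $\varphi$.

The identity

$$\big(\rho^2\|w\|_2^2-\langle w,x\rangle\langle w,x'\rangle\big)\kappa_\rho=\rho^2\|w\|_2^2+\big(\|w\|_2^2\langle x,x'\rangle-\langle w,x\rangle\langle w,x'\rangle\big)\kappa_\rho$$

has a positive semidefinite right side. Thus $\|\langle w_j,\cdot\rangle\|_*\le\rho B$.

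The set $\{e^\zeta:|\zeta|\le\rho B\}$ is a compact subset of the open right half-plane. So it lies in a disc with center $\omega$ and radius $\omega-\omega'$, for some $\omega>\omega'>0$. By von Neumann's inequality, $f_j=e^{\langle w_j,\cdot\rangle}$ satisfies $\|f_j-\omega\|_*\le\omega-\omega'$. Every convex combination $f$ of the $f_j$ satisfies the same bound. Hence $\|f\|_*\le2\omega$, and a Neumann series gives $\|1/f\|_*\le1/\omega'$.

Both $Z=\frac1K\sum_jf_j$ and $(f_j+sZ)/(1+s)$, for $s\ge0$, are such combinations. Since $q_j=f_j/Z$, with $b=2\omega/\omega'\ge2$ we obtain

$$\|q_j\|_*\le b,\qquad \|(q_j+s)^{-1}\|_*\le b\quad\text{for all }s\ge0.$$

The first inequality gives $\|q_j\|\le c$.

Now let

$$\Omega=\{\zeta\in\mathbb C:\ |\zeta|\le2b,\ \operatorname{dist}(\zeta,(-\infty,0])\ge1/(2b)\}.$$

Neumann series show that $\|(\zeta-q_j)^{-1}\|_*\le2b$ for every $\zeta$ outside the interior of $\Omega$. Cauchy's integral formula over $\partial\Omega$ then gives

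$$\|\varphi(q_j)\|_*\le c\max_\Omega|\varphi| \tag{11}$$

for every $\varphi$ holomorphic near $\Omega$.

The set $\Omega$ is compact with connected complement, and the principal logarithm is holomorphic near it. Under these conditions, the Bernstein–Walsh theorem (Ransford, 1995, Theorem 6.3.1) gives polynomials $Q$ of degree at most $M$ with $\max_\Omega|\log-Q|\le ce^{-M/c}$. Averaging $Q(\zeta)$ with $\overline{Q(\bar\zeta)}$ makes the coefficients real. Applying (11) to $\varphi=\log-Q$ gives the approximation bound. Finally, $|Q|\le c$ on the disc $|\zeta-1|\le1/2$, which lies in $\Omega$. Cauchy's estimates then give $\sum_m|b_m|\le c^M$. ∎

**Proof of Lemma 3.** The formula for $P_{F,\lambda}$ follows from (1), and it is a contraction because $V\succeq\lambda I$. The first sum equals $\langle f,V^{-1}(V-\lambda I)V^{-1}f\rangle\le\|f\|^2/\lambda$.

The second bound is the usual potential argument for online ridge regression. Let $V_t$ be the operator for $F\cap[1,t)$. For $t\in F$, the Sherman–Morrison formula and $\|\phi_t\|^2\le2\le\lambda$ give

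$$\langle f,(V_t^{-1}-V_{t+1}^{-1})f\rangle=\frac{\langle f,V_t^{-1}\phi_t\rangle^2}{1+\langle\phi_t,V_t^{-1}\phi_t\rangle}\ge\frac{(f-P_{F\cap[1,t),\lambda}f)(x_t)^2}{2\lambda^2}.$$

The left sides sum to at most $\|f\|^2/\lambda$. ∎

**Proof of Lemma 4.** We use the comparison of harmonic and geometric operator means (cf. Ando, 1979). Projecting $A$ does not increase its norm, so we may work in the finite-dimensional span of the values of $f$.

Let $\Sigma=\mathbb Eff^\top$ and $X=\mathbb E(ff^\top)^{\otimes m}$. Let $Y_l$ act as $\Sigma$ on the $l$th tensor factor and as the identity on the others. Since $ff^\top\preceq I$, we have $X\preceq Y_l$ for every $l$.

Inversion reverses the order of positive definite operators, and the $Y_l$ commute. Averaging over $l$ and applying the arithmetic–geometric mean inequality in a common eigenbasis gives, for every $\varsigma>0$,

$$(X+\varsigma I)^{-1}\succeq\frac1m\sum_l(Y_l+\varsigma I)^{-1}\succeq\prod_l(Y_l+\varsigma I)^{-1/m}.$$

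Inverting again and letting $\varsigma\to0$ gives $X\preceq(\Sigma^{\otimes m})^{1/m}$. Hölder's inequality in an eigenbasis of $\Sigma^{\otimes m}$ now yields

$$\langle A,XA\rangle\le\|A\|^{2-2/m}\langle A,\Sigma^{\otimes m}A\rangle^{1/m},$$

which is the claim. ∎
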